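# Short convergence proofs for a block active set algorithm for quadratic programming with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, Fischer, Júdice, Requejo and Soares introduced the block active set algorithm BAS for minimizing a possibly nonconvex quadratic function over a bounded box. We give short, self-contained proofs of their two convergence theorems under the original assumptions. The first theorem says that all accumulation points are stationary. We derive it from the observation that the search direction, although assembled from several rules, minimizes one convex quadratic model over the box. The second gives finite termination once an iterate is close enough to a strictly complementary stationary point with positive definite reduced Hessian. Near such a point the iteration is an affine map whose square is constant. Neither proof uses perturbation theory for quadratic programs.

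**Keywords:** quadratic programming, box constraints, active set methods, global convergence, finite termination

## 1. Introduction

This note concerns the program

$$f(x):=q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to } x\in K:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

with an arbitrary symmetric matrix $M$ and finite bounds. The algorithm BAS of Fernandes et al. [5] builds its search direction $d^k$ at $x^k$ in pieces. Some variables are directed to a bound, some follow the projected gradient, and the rest solve a strictly convex subproblem. The main results of [5] are a global convergence theorem (section 3 of that paper) and a finite termination theorem (section 4). We prove both.

The only earlier proofs known to us are those in [5]. The global one examines each class of indices to obtain an estimate $\nabla f(x^k)^Td^k\le-\gamma\|d^k\|^2$ and to characterize the case $d^k=0$. It examines the classes again along a subsequence with constant index sets, using a stability theorem of Daniel [3], and ends with an argument by contradiction. The local one takes an identification theorem from [4], introduces a perturbed subproblem, and controls the perturbation by [3] and a chain of norm estimates.

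We replace the global argument by one inequality, (9) below, which contains no index sets and therefore passes directly to the limit. It holds because $d^k$ minimizes a convex quadratic model over the whole box. In the local argument we keep the plan of [5]: unit steps are accepted, one step reaches the correct face, and the next reaches the solution. Here a formula for $d^k$ and one identity, (15) below, replace the perturbation analysis.

Descent methods based on convex models are well known. They include the method of Frank and Wolfe [6] and the cost approximation methods of Patriksson [9]. Closest to our viewpoint are Malitsky and Ochs [8], who allow semidefinite models and models that are linear in some variables and quadratic in others (their examples 10 and 11). Their convergence theorem does not cover BAS as stated, since it requires an Armijo line search, whereas BAS accepts short unit steps on any decrease of $f$. The theorem for scaled gradient projection in [2, theorem 2.1] also requires uniformly positive definite models. Our line search estimate is the usual one for the Frank–Wolfe method, see [7], and identifying active bounds by continuity under strict complementarity is classical, see [1, 4]. Our contribution is the recognition of a single model behind BAS, together with the direct local computation. No result of the cited papers is used in the proofs.

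Section 2 states the algorithm, section 3 treats global convergence, and section 4 treats finite termination.

We write $I:=\{1,\dots,n\}$ and $g^k:=\nabla f(x^k)$. Index sets used as subscripts select subvectors and submatrices, and an empty matrix counts as positive definite. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

## 2. The algorithm

A variable with $l_i=u_i$ is never moved by the algorithm and can be deleted from the problem. We therefore take $l_i<u_i$ for all $i$, as is implicit in [5]. For $\bar x\in K$ let

$$\bar L:=\{i\mid \bar x_i=l_i\},\qquad \bar U:=\{i\mid \bar x_i=u_i\},\qquad \bar F:=I\setminus(\bar L\cup\bar U).$$

The point $\bar x$ is *stationary* if

$$\nabla_{\bar L}f(\bar x)\ge0,\qquad \nabla_{\bar F}f(\bar x)=0,\qquad \nabla_{\bar U}f(\bar x)\le0.\tag{2}$$

Varying one coordinate at a time shows that this is equivalent to

$$\nabla f(\bar x)^T(y-\bar x)\ge0\quad\text{for all }y\in K.\tag{3}$$

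The following construction is that of [5]. Let $a_i,b_i:K\to[0,\infty)$ be continuous, with $a_i(x)>0$ if $x_i=l_i$ and $b_i(x)>0$ if $x_i=u_i$. The active bounds are estimated by

$$\begin{aligned}
L(x)&:=\{i\mid\lambda_i(x)\le0\},&\quad \lambda_i(x)&:=x_i-l_i-a_i(x)\nabla_if(x),\\
U(x)&:=\{i\mid\mu_i(x)\le0\},&\quad \mu_i(x)&:=u_i-x_i+b_i(x)\nabla_if(x).
\end{aligned}\tag{4}$$

If $\nabla_if(x)<0$, then $\lambda_i(x)$ is the sum of the nonnegative terms $x_i-l_i$ and $-a_i(x)\nabla_if(x)$. These cannot both vanish, so $\lambda_i(x)>0$. Likewise, $\nabla_if(x)>0$ gives $\mu_i(x)>0$. Hence

$$\nabla_if(x)\ge0\ \text{ for }i\in L(x),\qquad \nabla_if(x)\le0\ \text{ for }i\in U(x).\tag{5}$$

The two sets are disjoint, since a common index would satisfy $\nabla_if(x)=0$ and then $u_i\le x_i\le l_i$. Put $F(x):=I\setminus(L(x)\cup U(x))$.

At $x^k\in K$, select $F^k\subseteq F(x^k)$ as large as possible with $M_{F^kF^k}$ positive definite. In particular, $F^k=F(x^k)$ whenever this choice is admissible. Split $F(x^k)\setminus F^k$ into $L^k$, $U^k$ and $Z^k$ according to whether $g_i^k>\delta$, $g_i^k<-\delta$ or $|g_i^k|\le\delta$, where $\delta>0$ is a parameter. Set

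$$d_i^k:=\begin{cases}
l_i-x_i^k&\text{if }i\in L(x^k)\cup L^k,\\
u_i-x_i^k&\text{if }i\in U(x^k)\cup U^k,\\
\text{the projection of }-g_i^k\text{ onto }[l_i-x_i^k,\,u_i-x_i^k]&\text{if }i\in Z^k,
\end{cases}\tag{6}$$

and let $d^k_{F^k}$ be the unique solution of

$$(g^k_{F^k})^Tz+\tfrac12z^TM_{F^kF^k}z\to\min\quad\text{subject to }(l-x^k)_{F^k}\le z\le(u-x^k)_{F^k}.\tag{7}$$

Thus $x^k+d^k\in K$. The line search stepsize is

$$\theta_k=\begin{cases}1&\text{if }(d^k)^TMd^k\le0,\\[2pt]
\min\left\{1,\,-\dfrac{(g^k)^Td^k}{(d^k)^TMd^k}\right\}&\text{otherwise.}\end{cases}\tag{8}$$

**Algorithm BAS** [5]. Take $x^0\in K$, $\Delta_0\ge0$, $\beta\in(0,1)$ and $\delta>0$, and start with $k=j=0$.

*Step 1.* Form $d^k$ from (6) and (7). Stop if $d^k=0$.

*Step 2.* If $\|d^k\|<\beta^j\Delta_0$ and $f(x^k+d^k)<f(x^k)$, take $\theta_k=1$ and increase $j$ by one. If not, take $\theta_k$ from (8).

*Step 3.* Put $x^{k+1}=x^k+\theta_kd^k$, increase $k$ by one and return to step 1.

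## 3. Global convergence

The following lemma compares the slope of $f$ along $d^k$ with its slope towards any feasible point. Let

$$C:=\tfrac12\max\{1,\|M\|\}\,\|u-l\|^2.$$

**Lemma 1.** If $x^k\in K$, then

$$(g^k)^Td^k\le t\,(g^k)^T(y-x^k)+Ct^2\quad\text{for all }y\in K,\ t\in[0,1].\tag{9}$$

*Proof.* Let $H$ be block diagonal, equal to $M_{F^kF^k}$ on $F^k$, to the identity on $Z^k$, and to zero elsewhere. Then $H$ is positive semidefinite and $\|H\|\le\max\{1,\|M\|\}$. The program

$$m(d):=(g^k)^Td+\tfrac12d^THd\to\min\quad\text{subject to }x^k+d\in K\tag{10}$$

separates into (7) and one scalar problem for each $i\notin F^k$. For $i\in Z^k$, the scalar objective $g_i^kd_i+\frac12d_i^2$ is minimized by the projection in (6). For the other indices the objective is $g_i^kd_i$. By (5), we have $g_i^k\ge0$ on $L(x^k)\cup L^k$ and $g_i^k\le0$ on $U(x^k)\cup U^k$, so the endpoint chosen in (6) is a minimizer.

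Hence $d^k$ solves (10). Since $t(y-x^k)$ is feasible for (10),

$$(g^k)^Td^k\le m(d^k)\le m\big(t(y-x^k)\big)\le t\,(g^k)^T(y-x^k)+Ct^2.\qquad\square$$

Taking $t=0$ gives $(g^k)^Td^k\le0$. Therefore (8) minimizes the quadratic $\theta\mapsto f(x^k+\theta d^k)$ over $[0,1]$. By induction, whichever branch of step 2 is taken,

$$x^{k+1}\in K,\qquad f(x^{k+1})\le f(x^k).\tag{11}$$

**Theorem 1.** If algorithm BAS stops, its last iterate is a stationary point of (1). Otherwise, every accumulation point of $\{x^k\}$ is a stationary point of (1).

*Proof.* Suppose that the sequence is infinite. We first show that

$$s_k:=-(g^k)^Td^k\to0.\tag{12}$$

Fix $t\in(0,1]$. If iteration $k$ uses (8), then $f(x^{k+1})\le f(x^k+td^k)\le f(x^k)-ts_k+Ct^2$, that is,

$$s_k\le\frac{f(x^k)-f(x^{k+1})}{t}+Ct.$$

The numerator tends to zero by (11), because $f$ is bounded on $K$. In the other iterations, $s_k\le\beta^j\Delta_0\max_K\|\nabla f\|$, and each value of $j$ occurs in at most one of them. Thus $\limsup s_k\le Ct$. As $t$ is arbitrary and $s_k\ge0$, this proves (12).

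Now let $\bar x$ be an accumulation point. Passing to the limit in (9) along a subsequence converging to $\bar x$ gives

$$0\le t\,\nabla f(\bar x)^T(y-\bar x)+Ct^2\quad\text{for all }y\in K,\ t\in(0,1].$$

If instead the algorithm stops at $\bar x=x^k$, the same inequality is (9) with $d^k=0$. In both cases, dividing by $t$ and letting $t\to0$ yields (3). $\square$

The estimates (4) entered this proof only through the signs in (5). Theorem 1 therefore remains true if $a_i$ and $b_i$ are discontinuous or unbounded, if $\delta=0$, or if $F^k$ is any subset of $F(x^k)$ with $M_{F^kF^k}$ positive definite.

## 4. Local analysis

In this section $\bar x$ is a stationary point. We abbreviate $B:=\bar L\cup\bar U$ and $F:=\bar F$, and assume, as in [5], that

$$M_{FF}\text{ is positive definite},\qquad \nabla_if(\bar x)\ne0\ \text{ for all }i\in B.\tag{13}$$

Define the affine map $p$ by

$$p_B(x):=\bar x_B-x_B,\qquad p_F(x):=-M_{FF}^{-1}\nabla_Ff(x).\tag{14}$$

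Then $p(\bar x)=0$. Write $p=p(x)$ and expand by blocks. Since $\nabla_Ff(x)+M_{FF}p_F=0$, we obtain

$$\nabla f(x)^Tp+p^TMp=p_B^Tw(x),\quad\text{where }w(x):=\nabla_Bf(x)+M_{BB}p_B+2M_{BF}p_F.\tag{15}$$

**Lemma 2.** Let the stationary point $\bar x$ satisfy (13). There is $r>0$ such that, at every iterate with $\|x^k-\bar x\|\le r$, we have $d^k=p(x^k)$ and, unless the algorithm stops, $\theta_k=1$.

*Proof.* We have $p(\bar x)=0$ and $w(\bar x)=\nabla_Bf(\bar x)$. By (2), (4) and (13), the following strict inequalities therefore hold at $x=\bar x$:

(a) $\lambda_i(x)<0$ for $i\in\bar L$ and $\lambda_i(x)>0$ for $i\notin\bar L$; $\mu_i(x)<0$ for $i\in\bar U$ and $\mu_i(x)>0$ for $i\notin\bar U$;

(b) $l_i<x_i+p_i(x)<u_i$ for $i\in F$;

(c) $w_i(x)>0$ for $i\in\bar L$ and $w_i(x)<0$ for $i\in\bar U$.

By continuity they hold for all $x\in K$ within some distance $r>0$ of $\bar x$. Let $x^k$ be such a point.

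By (a), $L(x^k)=\bar L$ and $U(x^k)=\bar U$. Hence $d_B^k=p_B(x^k)$, and $F^k=F$ by (13). The vector $p_F(x^k)$ is the unconstrained minimizer in (7) and is feasible by (b). Thus $d^k=p(x^k)$.

Finally, $d_i^k\le0$ on $\bar L$ and $d_i^k\ge0$ on $\bar U$. So (15) and (c) give

$$(g^k)^Td^k+(d^k)^TMd^k=(d_B^k)^Tw(x^k)\le0.$$

Consequently (8) has the value 1, and both branches of step 2 give $\theta_k=1$. $\square$

**Theorem 2.** Let the stationary point $\bar x$ satisfy (13). There is $\varepsilon>0$ such that, if an iterate satisfies $\|x^k-\bar x\|\le\varepsilon$, then algorithm BAS stops at $\bar x$ after at most two further steps. Moreover, $\bar x$ is a local minimizer of (1).

*Proof.* Let $T(x):=x+p(x)$. For every $x$ we have $T(x)_B=\bar x_B$. If $x_B=\bar x_B$, then $\nabla_Ff(x)=M_{FF}(x-\bar x)_F$, and so $T(x)=\bar x$. Therefore

$$T(T(x))=\bar x\quad\text{for all }x.$$

Since $T$ is continuous and fixes $\bar x$, we can choose $\varepsilon\in(0,r]$ such that $\|x-\bar x\|\le\varepsilon$ implies $\|T(x)-\bar x\|\le r$.

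Let $\|x^k-\bar x\|\le\varepsilon$, and regard a run that has stopped as repeating its last iterate. Two applications of lemma 2 give $x^{k+1}=T(x^k)$ and $x^{k+2}=T(T(x^k))=\bar x$. The direction at $\bar x$ is $p(\bar x)=0$, so the algorithm stops there.

Any $x\in K$ with $\|x-\bar x\|\le\varepsilon$ may be taken as the starting point. The resulting run ends at $\bar x$, and (11) gives $f(\bar x)\le f(x)$. Hence $\bar x$ is a local minimizer. $\square$
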